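# Learning $k$-Term DNF Formulas with Queries Reduces to $O(k)$ Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a randomized polynomial-time reduction, using membership queries, from learning $k$-term DNF formulas over $n$ variables to learning $k$-term DNF formulas over $51k$ variables. The learner for the small formulas is used as a black box, and the reduction works for both exact learning and distribution-free PAC learning. Thus every DNF learning algorithm whose time is measured by the number of variables gives a query algorithm whose time is measured by the number of terms. One instance is exact learning in expected time $\mathrm{poly}(n)\cdot 2^{O(k^{1/3}\log^2 k)}$, where the best published bound is $\mathrm{poly}(n)\cdot 2^{\tilde O(\sqrt k)}$.

Blum and Rudich asked what membership queries can do for DNF with $\mathrm{polylog}(n)$ terms. We show that, for each $c\ge1$, $(\log n)^c$-term DNF is PAC learnable with membership queries in polynomial time if and only if $s$-term DNF over $s$ variables is PAC learnable with membership queries in time $2^{O(s^{1/c})}$. If there are linear-size hash functions with $\lambda$-bit outputs that resist collision-finding circuits of size $2^{\lambda^{2/3}}$, the equivalence still holds when the second learner has no queries.

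## 1 Introduction

The difficulty of learning a DNF formula can be measured by its number of variables $n$ or by its number of terms $k$, and the two measures have led to separate lines of work. For the first, Klivans and Servedio [10] give an algorithm that runs in time $2^{O(n^{1/3}\log n\log k)}$ and needs no membership queries. For the second, the classical bound is $n^{O(k)}$ [14]. Blum and Rudich [7] showed that membership queries separate the two parameters, obtaining time $n\cdot k^{O(k)}$ in their 1991 manuscript and $\mathrm{poly}(n,2^k)$ in the published version. Several other methods reached the latter bound [6][8][11]. It stood until Alman, Nadimpalli, Patel and Servedio [2] obtained $\mathrm{poly}(n)\cdot2^{\tilde O(\sqrt k)}$.

This paper shows that the second line of work reduces to the first. Given any algorithm that learns $k$-term DNF over $51k$ variables in time $t$, we learn $k$-term DNF over $n$ variables, with membership queries, in time $\mathrm{poly}(n,k,t)$. The result holds for all $k$ and $n$, in both the exact and PAC models, and needs no unproved assumption. In the exact model the time bound is an expectation over the coins of the reduction.

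With the algorithm of [10], the reduction gives time $\mathrm{poly}(n)\cdot2^{O(k^{1/3}\log^2k)}$. With that of Hellerstein, Kletenik, Sellie and Servedio [9], it gives time $\mathrm{poly}(n)\cdot2^{O(\sqrt k\log^{3/2}k)}$ using only DNF hypotheses, which is the model of [7]. Because the number of remaining variables is linear in $k$, any improvement to the exponent of [10] carries over unchanged.

Angluin and Kharitonov [4] proved, under a cryptographic assumption, that membership queries give no advantage for polynomial-time learning of unrestricted DNF. Blum and Rudich set this against their own algorithm and asked what queries can do in between, for $\mathrm{polylog}(n)$ terms. We answer with a characterization. Assuming sufficiently secure linear-size hash functions (Section 5), $(\log n)^c$ terms can be PAC learned with queries in polynomial time exactly when $s$ terms over $s$ variables can be learned from random examples in time $2^{O(s^{1/c})}$. In this sense, queries replace $n$ by $O(k)$ and do nothing more. Only the "nothing more" half uses the assumption. Both statements are true for $c<3$; we do not decide them for $c\ge3$.

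### 1.1 Definitions

Examples are points of $\{0,1\}^n$, and variables are identified with their indices. A *term* is a conjunction of literals on distinct variables, viewed also as a set of literals. We write $V(T)$ for the set of variables that $T$ mentions. A point $x$ *violates $T$ at $i$* if $T$ has a literal on variable $i$ that $x$ falsifies. The target $F$ is a fixed disjunction of at most $k$ terms, and the learner is given $n\ge2$ and $k\ge1$. Logarithms are to base 2.

Let $x^i$ be $x$ with bit $i$ flipped. Let $\mathit{mix}_U(x,u)$ be the point that agrees with $x$ on the set $U$ and with $u$ elsewhere. A point is *between* $x$ and $u$ if it has this form for some $U$. For a positive example $z$, let $\mathit{stem}(z)$ be the conjunction of the literals that $z$ satisfies on those variables $i$ with $F(z^i)=0$. Every term of $F$ satisfied by $z$ contains $\mathit{stem}(z)$.

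A *membership query* returns $F(x)$ for a chosen $x$. An *equivalence query* proposes a circuit $h$ and returns an arbitrary point where $h$ and $F$ differ, if there is one. An *exact learner* may use both kinds of query, and finishes when it proposes a circuit equivalent to $F$ [3].

A *PAC learner* receives labeled examples from an arbitrary unknown distribution. With probability at least $3/4$, it must output a circuit of error at most $\epsilon$ [14]. Repetition and testing raise this probability to $1-\delta$ at a cost polynomial in $1/\epsilon$ and $\log(1/\delta)$.

### 1.2 High-Level Structure of the Reduction

The reduction maintains a function $H$ that is a disjunction of *patches*. A patch is the conjunction of a known term with a restriction of $F$ to a small set $S$ of variables. Variables outside the term and $S$ are fixed according to a random *reference point* $u$. We can evaluate $H$ by membership queries. Finding explicit descriptions of the restrictions is left to the black-box learner.

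A positive counterexample to $H$ is used to create a patch that accounts for a new term of $F$. We never find out which term this is, and it need not be one that the counterexample satisfies. A negative counterexample is used to enlarge the set $S$ of a patch that accepts it. Both steps move the counterexample toward $u$, one bit at a time, until it gets stuck.

The main task is to show that $S$ stays small. Each variable added to $S$ belongs to a term that blocked such a walk. We combine these terms into one conjunction that $u$ violates in at most $3k$ places. A random $u$ is likely to violate every long conjunction of this kind in more places than that, so ours must be short.

Several ingredients come from earlier work. The term $\mathit{stem}(z)$ and Fact 1 below are from [7]. The name "stem," and the idea of giving each stem a growing set of auxiliary variables, are from [2]. There the sets have size $\mathrm{poly}(k)$, the search for stems takes time $\mathrm{poly}(n)\cdot2^{\tilde O(\sqrt k)}$, and the results serve as features for Winnow. Searching for any term, rather than a prescribed one, appears in [1]. Walking toward a reference point is the basic step of Bshouty's monotone theory [8]. Section 5 adapts the construction of [4], with a Merkle tree [12] in place of signatures.

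## 2 Preliminaries

The following observation is immediate.

**Fact 1** *If $w^i$ satisfies a term $T$ and $w$ does not, then $w$ violates $T$ at $i$ and nowhere else. So for given $w$ and $T$ there is at most one such $i$.*

Our basic procedure applies to any Boolean function $G$ that we can evaluate.

**Procedure Walk**$(G,x,u)$:

1. *Let $w=x$.*
2. *While there is an $i$ with $w_i\ne u_i$ and $G(w^i)=G(w)$, replace $w$ by $w^i$ for the least such $i$.*
3. *Output $w$.*

This takes $O(n^2)$ evaluations of $G$. The output $w$ is between $x$ and $u$ and has $G(w)=G(x)$. Moreover, $G(w^i)\neq G(w)$ whenever $w_i\ne u_i$.

We need two properties of reference points. They are used only in the analysis, and the algorithm does not test them.

The first depends on an example $x$. For a term $T$ of $F$, let $T[x]$ consist of the first $k+1$ literals of $T$ that $x$ falsifies, or all of them if there are fewer. Let $B(x,u)$ be the union of the sets $V(T[x])$ over those $T$ for which $u$ satisfies $T[x]$. Say that $u$ *suits* $x$ if $|B(x,u)|\le k$.

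**Lemma 1** *For each $x$, a uniformly random $u$ suits $x$ with probability at least $1/2$. If $u$ suits $x$, and a term $T$ of $F$ is satisfied by a point between $x$ and $u$, then every place where $x$ violates $T$ lies in $B(x,u)$.*

**Proof:** A term with $|T[x]|=a$ contributes at most $a2^{-a}\le1/2$ to the expected size of $B(x,u)$. Markov's inequality gives the first claim.

For the second, $u$ must satisfy every literal of $T$ that $x$ falsifies. Hence $V(T[x])\subseteq B(x,u)$ and $|T[x]|\le k$. So $T[x]$ contains all the literals of $T$ that $x$ falsifies. ■

The second property depends only on $F$. A *derived term* is a term of one of the following two kinds.

- A *difference* is formed from a term $T$ of $F$ and a set $\mathcal J$ of terms of $F$ that includes $T$. It consists of the literals of $T$ that are not common to all members of $\mathcal J$.
- An *overlay* is formed from a term $T$ of $F$ and a list of distinct terms of $F$. For each variable outside $V(T)$ that is mentioned in the list, it has the literal from the first term in the list to mention that variable.

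Say that $u$ is *generic* if every derived term that $u$ violates in at most $3k$ places has at most $24k$ literals.

**Lemma 2** *A uniformly random $u$ is generic with probability at least $3/4$.*

**Proof:** Fix $T$ and a set $\mathcal J$ of terms. The overlays given by the different orderings of $\mathcal J$ all have the same variables. Suppose there are $m>24k$ of these.

We first count the overlays. For each of the $m$ variables $i$, let $a_i\in\{-1,0,1\}^{\mathcal J}$ record the sign with which $i$ occurs in each term, with 0 for no occurrence. Given an ordering, let $p\in\mathbb R^{\mathcal J}$ assign weight $2^{-j}$ to the $j$th term. Then $a_i\cdot p$ is nonzero, and its sign is that of the overlay's literal on $i$. So different overlays come from different open cells of the arrangement of the $m$ hyperplanes $a_i\cdot p=0$. In dimension at most $k$, such an arrangement has at most $\sum_{j\le k}\binom mj\le(em/k)^k$ cells.

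A fixed term with $m$ literals is violated in at most $3k$ places with probability at most $(em/3k)^{3k}2^{-m}$. Write $m=bk$. The probability that this happens to some overlay for $T$ and $\mathcal J$ is at most
$$\left(\frac{(eb)^4}{27\cdot2^{b}}\right)^k\le16^{-k},$$
because the fraction is below $1/16$ at $b=24$ and decreases from there. The same bound applies to the single difference formed from $T$ and $\mathcal J$, if it has more than $24k$ literals. There are at most $k2^k$ pairs $(T,\mathcal J)$, so the failure probability is at most $2k2^k16^{-k}\le1/4$. ■

Counterexamples may depend on our random choices, so one reference point is not enough. Call a list of points *complete* if, for every $x\in\{0,1\}^n$, some point of the list is generic and suits $x$.

**Corollary 3** *A list of $N=3\lceil k(k+1)\log(n+1)\rceil+12$ independent uniformly random points is complete with probability at least $15/16$.*

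**Proof:** By Lemmas 1 and 2, the list fails for a given $x$ with probability at most $(3/4)^N\le2^{-N/3}$. This event depends on $x$ only through the terms $T[x]$, for which there are at most $(n+1)^{k(k+1)}$ possibilities in all. Take a union bound. ■

## 3 Finding One Term

We begin with a simpler task that shows what a random reference point provides. One walk is enough to find almost all of some term.

**Theorem 4** *Let $x$ be a positive example, let $u$ be uniformly random, and let $z=\mathbf{Walk}(F,x,u)$. With probability at least $3/4$, every term of $F$ satisfied by $z$ has fewer than $\log(4k)$ literals outside $\mathit{stem}(z)$.*

**Proof:** Fix a term $T$. Let $v$ be $u$ overwritten to satisfy $T$, and let $I$ be the set of $i\in V(T)$ with $F(v^i)=1$. Both $v$ and $I$ depend only on the bits of $u$ outside $V(T)$.

Suppose $z$ satisfies $T$. It differs from $u$ only on variables of $\mathit{stem}(z)\subseteq T$. So $z=v$, the set $I$ consists of the variables of $T$ missing from the stem, and $u$ satisfies the literals of $T$ on $I$. Given the bits outside $V(T)$, this last event has probability $2^{-|I|}$. That is at most $1/(4k)$ when $|I|\ge\log(4k)$. Sum over $T$. ■

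Trying all ways to add the missing literals gives a list of $n^{O(\log 4k)}$ terms that is likely to include a term of $F$. A list of size $(nk)^{O(\log nk)}$ was obtained in [1] by analyzing random walks. To learn all of $F$, we must also keep the walk away from terms already accounted for, and we must avoid guessing the missing literals.

## 4 $k$-Term DNF

A *patch* is a triple $P=(u,\sigma,S)$, where $u$ is a reference point, $\sigma$ is a term, and $S$ is a set of variables disjoint from $V(\sigma)$. Put $U=S\cup V(\sigma)$. Let $F_P$ be the restriction of $F$ obtained by making $\sigma$ true and setting the variables outside $U$ as in $u$. This is a $k$-term DNF over $S$. Define
$$H_P(x)\;=\;\sigma(x)\wedge F_P(x)\;=\;\sigma(x)\wedge F(\mathit{mix}_U(x,u)).$$
One membership query evaluates $F_P$ or $H_P$ at any point. Let $H_u$ be the disjunction of $H_P$ over the current patches with reference point $u$, and let $H$ be the disjunction over all current patches.

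A patch $P$ *covers* a term $T$ if $\sigma\subseteq T$ and $u$ satisfies every literal of $T$ outside $U$. In that case $T$ implies $H_P$: if $x$ satisfies $T$, then $x$ satisfies $\sigma$ and $\mathit{mix}_U(x,u)$ satisfies $T$. A covered term stays covered when $S$ grows.

### 4.1 Using a positive counterexample

Suppose that $F(x)=1$ and $H_u(x)=0$.

**Procedure Create**$(x,u)$:

1. *Let $z=\mathbf{Walk}(F\wedge\neg H_u,\,x,\,u)$.*
2. *Let $\sigma=\mathit{stem}(z)$ and $D=\{i\notin V(\sigma): z_i\ne u_i\}$.*
3. *Output the patch $(u,\sigma,D)$.*

**Theorem 5** *The new patch covers a term of $F$ that no current patch with reference point $u$ covers. If $u$ suits $x$ and has at most $k$ current patches, then $|D|\le2k$.*

**Proof:** We have $F(z)=1$ and $H_u(z)=0$. Let $T$ be a term satisfied by $z$. Then $\sigma\subseteq T$, and $u$ agrees with $z$ outside $V(\sigma)\cup D$, so the new patch covers $T$. No current patch of $u$ covers $T$, since $H_u(z)=0$.

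Now let $i\in D$. Then $z_i=x_i\ne u_i$ and $F(z^i)=1$. The walk could not flip $i$, so $H_u(z^i)=1$. Choose a patch $(u,\sigma',S')$ that accepts $z^i$, and put $U'=S'\cup V(\sigma')$. This patch rejects $z$, for one of two reasons.

The first is that $z$ does not satisfy $\sigma'$. By Fact 1, this accounts for at most one $i$ per patch, and so at most $k$ in all.

The second is that $w=\mathit{mix}_{U'}(z,u)$ is negative. Since $\mathit{mix}_{U'}(z^i,u)$ is positive, we have $i\in U'$, and this positive point is $w^i$. It lies between $x$ and $u$, and it satisfies a term that $w$ violates at $i$. As $w_i=x_i$, the example $x$ also violates that term at $i$. By Lemma 1, $i\in B(x,u)$, which accounts for at most $k$ more variables. ■

### 4.2 Using a negative counterexample

Suppose that $F(y)=0$ and $H_P(y)=1$ for a patch $P=(u,\sigma,S)$.

**Procedure Grow**$(P,y)$:

1. *Let $v=\mathit{mix}_U(y,u)$, where $U=S\cup V(\sigma)$.*
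2. *Let $w=\mathbf{Walk}(F,y,v)$ and $A=\{i:w_i\ne v_i\}$.*
3. *Add $A$ to $S$.*

The set $A$ is nonempty because $w$ is negative and $v$ is positive. It is disjoint from $U$ because $y$ and $v$ agree on $U$. So every call enlarges $S$. The next theorem is the central step of the paper.

**Theorem 6** *Suppose that $u$ is generic and that* **Create** *produced the patch $(u,\sigma,D)$ with $|D|\le2k$. After any sequence of calls to* **Grow** *on this patch, $|S|\le51k$.*

**Proof:** Let $z$ be the point from which the patch was created, and fix a term $T$ satisfied by $z$. We count the added variables inside $V(T)$ and outside $V(T)$ separately.

*Variables inside $V(T)$.* Let $\mathcal J$ be the set of terms satisfied by $z$, and let $E$ be the difference formed from $T$ and $\mathcal J$. Every member of $\mathcal J$ contains $\sigma$, so $V(E)$ is disjoint from $V(\sigma)$. If $u$ violates $E$ at $i$, then $z_i\ne u_i$, and hence $i\in D$. So $u$ violates $E$ in at most $2k$ places, and $|E|\le24k$ because $u$ is generic.

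Any other variable $i\in V(T)\setminus V(\sigma)$ is mentioned by all members of $\mathcal J$. The point $z^i$ is positive, so it satisfies a term that $z$ does not. By Fact 1 there are at most $k$ such $i$. Therefore
$$|V(T)\setminus V(\sigma)|\le25k.$$

*Variables outside $V(T)$.* Consider one call to **Grow**. For each $i\in A$, the point $w^i$ is positive. Choose a term that it satisfies, and call this term the *witness* of $i$. Since $w$ is negative, $w$ violates the witness at $i$ and nowhere else. In particular, variables added in the same call have different witnesses.

List the distinct witnesses from all the calls in order of the call in which they first appear, breaking ties arbitrarily. Let $O$ be the overlay formed from $T$ and this list. Each added variable is mentioned by its witness, so it lies in $V(T)\cup V(O)$. We claim that $u$ violates $O$ in at most $k$ places outside $D$.

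Suppose $u$ violates $O$ at $j\notin D$. Let $T'$ be the first term in the list that mentions $j$, so that $u$ violates $T'$ at $j$. Consider the call in which $T'$ first appears, and let $U,v,w,A$ be as in that call.

- We have $j\notin U$. Indeed, $j$ is in neither $D$ nor $V(\sigma)\subseteq V(T)$. If an earlier call had added $j$, its witness would mention $j$ and precede $T'$. Hence $v_j=u_j$.
- We have $j\in A$. Otherwise $w_j=v_j=u_j$, and $w$ violates $T'$ at $j$. But the only place where $w$ violates $T'$ lies in $A$.
- The witness of $j$ first appears in this call. It mentions $j$, so it cannot precede $T'$ in the list.

In the call where a term first appears, it is the witness of only one variable. So there are at most $k$ such $j$, as claimed.

Thus $u$ violates $O$ in at most $|D|+k\le3k$ places, and so $|O|\le24k$. Altogether,
$$|S|\le|D|+|V(T)\setminus V(\sigma)|+|O|\le2k+25k+24k=51k.\qquad ■$$

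### 4.3 Combining the two procedures

**Algorithm Reduce:**

*Draw $N$ reference points as in Corollary 3, and keep one copy of each. Begin with no patches. Process each counterexample to $H$ as follows.*

- Positive counterexample $x$: *Run* **Create**$(x,u)$ *for each remaining reference point $u$, until some output has $|D|\le2k$. Add that patch only. If there is no such output, fail.*
- Negative counterexample $y$: *Choose a patch $P$ that accepts $y$, and run* **Grow**$(P,y)$. *If now $|S|>51k$, discard its reference point and all patches with that reference point.*

Let $Q=53k^2N=O(k^4\log n)$.

**Theorem 7** *Algorithm* **Reduce** *processes each counterexample in time $\mathrm{poly}(n,k)$, using membership queries. It completes at most $Q$ updates. Each update introduces at most one new restriction $F_P$, and every restriction retained has at most $51k$ variables. With probability at least $15/16$ over the reference points, no sequence of counterexamples makes the algorithm fail.*

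**Proof:** By Theorem 5, and because covered terms stay covered, each reference point receives at most $k$ patches. Each patch is grown at most $51k+1$ times. So there are at most $Nk(51k+2)\le Q$ updates. An update makes at most $N$ walks, and each function evaluation in a walk costs at most $k+1$ membership queries. The claims about restrictions hold by construction.

With probability at least $15/16$, the list of reference points is complete. By Theorem 6, a generic point is never discarded. So for each positive counterexample $x$, some remaining point suits $x$. By Theorem 5, that point yields $|D|\le2k$. ■

### 4.4 Learning the restrictions

We now add the black-box learner. Restrictions with fewer than $51k$ variables are padded with dummy variables.

**Theorem 8** *Let $\mathcal A$ be an algorithm for learning $k$-term DNF over $51k$ variables, with or without membership queries.*

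1. *If $\mathcal A$ is an exact learner with expected time $t$, then $k$-term DNF over $n$ variables is exactly learnable with membership and equivalence queries in expected time $\mathrm{poly}(n,k,t)$. If the hypotheses of $\mathcal A$ are DNF formulas, so are those of the new learner.*
2. *If $\mathcal A$ is a PAC learner with time $t\cdot\mathrm{poly}(1/\epsilon)$, then $k$-term DNF over $n$ variables is PAC learnable with membership queries in time $\mathrm{poly}(n,k,t,1/\epsilon)$.*

**Proof:** For part 1, run **Reduce**, and keep one copy of $\mathcal A$ with target $F_P$ for each current patch $P$. Its membership queries are answered by queries to $F$. When every copy has proposed a hypothesis $h_P$, make the equivalence query
$$h=\bigvee_{P=(u,\sigma,S)}(\sigma\wedge h_P).$$
If the $h_P$ are DNF formulas, distributing each $\sigma$ makes $h$ a DNF formula.

Given a counterexample $x$, compute every $F_P(x)$. If $h_P(x)\ne F_P(x)$ for some $P$, give the projection of $x$ to that copy as its counterexample. Otherwise $H(x)=h(x)\ne F(x)$, so give $x$ to **Reduce**. Start a fresh copy for the patch that is created or grown, and drop copies that are no longer needed.

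Restart any copy that exceeds $2t$ steps. Each copy receives only valid answers for its target, so this happens with probability at most $1/2$ per start. At most $Q$ restrictions ever arise, so the copies take $O(Qt)$ steps in expectation. Every unsuccessful equivalence query advances either a copy or **Reduce**, and costs time $\mathrm{poly}(n,k,t)$. If **Reduce** fails, begin again. The expected number of attempts is at most $16/15$.

For part 2, first run **Reduce** on its own. To look for a counterexample, evaluate $H$ on $\lceil(2/\epsilon)\ln(16(Q+1))\rceil$ fresh random examples, and stop if there is none. At most $Q+1$ functions are tested. So with probability at least $14/16$, we stop with an $H$ of error at most $\epsilon/2$.

Next, for each patch, run $\mathcal A$ on random examples projected to $S$ and labeled by $F_P$, using membership queries to find the labels. Ask for error $\epsilon/(2Q)$ and failure probability $1/(16Q)$. Output $h$ as above. Wherever $h$ differs from $H$, some $h_P$ differs from $F_P$. Hence $h$ has error at most $\epsilon$ with probability at least $13/16$. ■

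Since $\mathcal A$ is run only on restrictions of $F$, the theorem also holds for any subclass of DNF that is closed under restriction and the addition of dummy variables.

**Corollary 9** *For $k\ge2$, $k$-term DNF over $n$ variables is exactly learnable with membership and equivalence queries in expected time $\mathrm{poly}(n)\cdot2^{O(k^{1/3}\log^2k)}$. It is exactly learnable with DNF hypotheses in expected time $\mathrm{poly}(n)\cdot2^{O(\sqrt k\log^{3/2}k)}$.*

**Proof:** Over $m$ variables, $k$-term DNF is learnable from equivalence queries in time $2^{O(m^{1/3}\log m\log k)}$ [10]. It is learnable from equivalence queries with DNF hypotheses in time $2^{O(\sqrt{m\log k}\,\log m)}$ [9]. Apply Theorem 8 with $m=51k$. ■

## 5 DNF of $\mathrm{polylog}(n)$ Terms

For a constant $c\ge1$, consider three statements.

- $(\mathrm A_c)$ DNF with $\lceil(\log n)^c\rceil$ terms over $n$ variables is PAC learnable with membership queries in time $\mathrm{poly}(n,1/\epsilon)$.
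- $(\mathrm B_c)$ DNF with $s$ terms over $s$ variables is PAC learnable with membership queries in time $2^{O(s^{1/c})}\mathrm{poly}(1/\epsilon)$.
- $(\mathrm C_c)$ DNF with $s$ terms over $s$ variables is PAC learnable from random examples alone in time $2^{O(s^{1/c})}\mathrm{poly}(1/\epsilon)$.

A *hash family* is a randomized algorithm that, in time $\mathrm{poly}(\lambda)$, outputs a circuit $g:\{0,1\}^{2\lambda}\to\{0,1\}^\lambda$ with gates of fan-in at most two. Let $\ell(\lambda)\ge\lambda$ be a polynomial bound on its number of gates. The family has *linear size* if $\ell(\lambda)=O(\lambda)$. It is *$\gamma$-secure* if, for all large $\lambda$, no circuit of size $2^{\lambda^\gamma}$ that is given $g$ finds a collision of $g$ with probability above $1/100$. Candidate collision-resistant families of linear size are proposed in [5]. The security levels used below are assumptions.

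**Theorem 10**

1. *For every $c$, $(\mathrm A_c)$ and $(\mathrm B_c)$ are equivalent, and both follow from $(\mathrm C_c)$.*
2. *If there is a $2/3$-secure hash family of linear size, then for every $c$ all three statements are equivalent.*
3. *If there is a $\gamma$-secure hash family for some $\gamma>0$, then $(\mathrm A_c)$ holds for all $c$ if and only if $(\mathrm C_c)$ holds for all $c$.*

Parts 2 and 3 need a way to remove membership queries while adding few terms. As in [4], we add terms that make every unauthenticated example positive.

**Lemma 11** *There is a constant $C$ with the following property. Fix a hash family and positive integers $s$, $d$ and $\lambda\le s$. Put $M=2^d$ and $s'=\lceil C(s/\lambda+d)\ell(\lambda)\rceil$. Suppose that:*

- *an algorithm $\mathcal B$ learns $s'$-term DNF over $s'$ variables with membership queries, to error $1/100$ with probability $99/100$, in time at most $M/100$; and*
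- *no circuit of size $(Ms')^C$ finds a collision for parameter $\lambda$ with probability above $1/100$.*

*Then $s$-term DNF over $s$ variables is PAC learnable from random examples in time $\mathrm{poly}(M,s',1/\epsilon)$.*

**Proof:** Let $f$ be the target. We show how to predict $f$ on a random test point, given $M-1$ labeled examples. Insert the test point among them at a uniformly random position $j^*$, obtaining $x^{(1)},\ldots,x^{(M)}$. Draw $g$ from the hash family.

Pad each example with zeros and split it into $\lambda$-bit blocks $b_1,\ldots,b_r$. Its *digest* is $e_r$, where $e_0=0^\lambda$ and $e_i=g(e_{i-1},b_i)$. Place the $M$ digests at the leaves of a complete binary tree, and label each internal node by applying $g$ to the labels of its children.

Let $K$ be a circuit whose inputs are an example $x$, a $d$-bit leaf index $j$, and a sequence $\pi$ of $d$ claimed sibling labels. It recomputes the labels from leaf $j$ upward, starting with the digest of $x$, and accepts if it obtains the true root label. It has $O((s/\lambda+d)\ell(\lambda))$ gates.

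A *record* is a tuple $(x,j,\pi,\tau)$, where $\tau$ assigns a bit to each gate of $K$. It is *valid* if $\tau$ is the correct computation and $K$ accepts. Each position $j$ has an *honest* valid record, formed from $x^{(j)}$ and its true sibling labels. A valid record with $x\ne x^{(j)}$ yields a collision of $g$, found by comparing its computation with the honest one from the root downward.

Invalidity is expressed by a DNF with at most four terms for each gate and one for the output. So, for large enough $C$,
$$f'(x,j,\pi,\tau)=f(x)\vee[\text{the record is invalid}]$$
has at most $s'$ terms and $s'$ variables. Run $\mathcal B$ on $f'$ under the uniform distribution on honest records. Answer 1 for each invalid record. For a valid record with $j\ne j^*$ and $x=x^{(j)}$, supply the known label. If any other record arises as a query or an example, give up and predict 0. If $\mathcal B$ finishes, predict by applying its hypothesis to the honest record at $j^*$.

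To bound the error, compare this with an ideal run in which every label is supplied correctly. The $M$ points are independent and identically distributed, so $j^*$ is independent of the ideal run. Our prediction can be wrong only if one of three events occurs in that run.

1. A query is a valid record with $x\ne x^{(j)}$. This has probability at most $1/100$. Otherwise we could fix the sample, all its labels, and all randomness except $g$, while keeping the probability above $1/100$. Simulating the run up to the first such query would then find a collision with a circuit of size $(Ms')^C$.
2. An example or query has index $j^*$. At most $M/100$ indices occur, so this has probability at most $1/100$.
3. The hypothesis is wrong on the honest record at $j^*$. This has probability at most $2/100$, by the guarantee for $\mathcal B$.

So the prediction error is at most $1/25$. Once the training examples and coins are fixed, the predictor is a circuit of size $\mathrm{poly}(M,s')$ in the test point, constructible in that time. By Markov's inequality, it has error at most $1/5$ with probability at least $4/5$. This holds for every distribution, so boosting [13] gives error $\epsilon$ with polynomial overhead. ■

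**Proof of Theorem 10:** For part 1, $(\mathrm C_c)$ clearly implies $(\mathrm B_c)$. Given $(\mathrm B_c)$, take $k=\lceil(\log n)^c\rceil$ and $s=51k$. Then $2^{O(s^{1/c})}=\mathrm{poly}(n)$, so Theorem 8 gives $(\mathrm A_c)$. Given $(\mathrm A_c)$, pad an $s$-variable formula to $n=\max(s,2^{\lceil s^{1/c}\rceil})$ variables. This gives $(\mathrm B_c)$.

For part 2, we must derive $(\mathrm C_c)$ from $(\mathrm B_c)$. When $c<3$, statement $(\mathrm C_c)$ holds by [10], so let $c\ge3$. It suffices to treat large $s$. Put $\lambda=\lceil s^{0.6}\rceil$ and $d=\lceil as^{1/c}\rceil$, for a constant $a$ to be chosen.

Since $d\lambda=o(s)$, we have $s'\le C's$ for large $s$, where $C'$ does not depend on $a$. So we can choose $a$ to make the time of the learner from $(\mathrm B_c)$ at most $M/100$. Also $(Ms')^C=2^{O(s^{1/3})}$, whereas $2^{\lambda^{2/3}}\ge2^{s^{0.4}}$. Lemma 11 now gives $(\mathrm C_c)$.

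For part 3, one direction follows from part 1. For the other, assume $(\mathrm B_{c'})$ for every $c'$. It suffices to prove $(\mathrm C_c)$ when $c>1/\gamma$. Put $\lambda=s$ and $d=\lceil s^{1/c}\rceil$, so that $s'\le s^b$ for some constant $b\ge1$ and all large $s$. The learner from $(\mathrm B_{2bc})$ takes time $2^{O(s^{1/(2c)})}\le M/100$, and $(Ms')^C=2^{O(s^{1/c})}\le2^{\lambda^\gamma}$. Lemma 11 applies again. ■

## References

[1] J. Alman, S. Nadimpalli, S. Patel, and R. A. Servedio. DNF learning via locally mixing random walks. arXiv:2505.18839, 2025.

[2] J. Alman, S. Nadimpalli, S. Patel, and R. A. Servedio. Faster exact learning of $k$-term DNFs with membership and equivalence queries. arXiv:2507.20336, 2025.

[3] D. Angluin. Queries and concept learning. *Machine Learning*, 2(4):319–342, 1988.

[4] D. Angluin and M. Kharitonov. When won't membership queries help? In *Proceedings of the 23rd ACM Symposium on Theory of Computing*, pages 444–454, 1991.

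[5] B. Applebaum, N. Haramaty-Krasne, Y. Ishai, E. Kushilevitz, and V. Vaikuntanathan. Low-complexity cryptographic hash functions. In *Innovations in Theoretical Computer Science*, pages 7:1–7:31, 2017.

[6] A. Beimel, F. Bergadano, N. H. Bshouty, E. Kushilevitz, and S. Varricchio. Learning functions represented as multiplicity automata. *Journal of the ACM*, 47(3):506–530, 2000.

[7] A. Blum and S. Rudich. Fast learning of $k$-term DNF formulas with queries. Manuscript, November 1991. Revised version in *Journal of Computer and System Sciences*, 51(3):367–373, 1995.

[8] N. H. Bshouty. Exact learning Boolean functions via the monotone theory. *Information and Computation*, 123(1):146–153, 1995.

[9] L. Hellerstein, D. Kletenik, L. Sellie, and R. A. Servedio. Tight bounds on proper equivalence query learning of DNF. In *Conference on Learning Theory*, 2012. arXiv:1111.1124.

[10] A. R. Klivans and R. A. Servedio. Learning DNF in time $2^{\tilde O(n^{1/3})}$. *Journal of Computer and System Sciences*, 68(2):303–318, 2004.

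[11] E. Kushilevitz. A simple algorithm for learning $O(\log n)$-term DNF. *Information Processing Letters*, 61(6):289–292, 1997.

[12] R. C. Merkle. A certified digital signature. In *Advances in Cryptology, CRYPTO '89*, pages 218–238, 1989.

[13] R. E. Schapire. The strength of weak learnability. *Machine Learning*, 5(2):197–227, 1990.

[14] L. G. Valiant. A theory of the learnable. *Communications of the ACM*, 27(11):1134–1142, 1984.
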